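# Worst-case optimal sensitivity estimation for differentially private join queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual sensitivity gives accurate differentially private answers to join counting queries, but it requires the size $T$ of the largest group in several residual queries. Zhang, Liu and Yin estimate $T$ by random walks. For a query with $g$ groups and $J$ results, their sample bound is at least $gJ^2/T^2$. We estimate $T$ for every acyclic residual query, with relative error $\gamma$ and failure probability $\eta$, from $O(\gamma^{-2}H\log(H/\eta))$ samples. The time is near-linear in the input size plus the number of samples. Here $H$ is given by a linear program in $T$ and the relation sizes. It involves neither $J$ nor $g$, and can be polynomially smaller than the costs of both uniform join sampling and exact evaluation. An unconditional lower bound for black-box sampling algorithms shows that $H$ is the right quantity for every acyclic query and all relation sizes. We also treat cyclic queries and prove that the estimates support pure differential privacy.

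## 1. Introduction

A differentially private answer must hide the influence of any single tuple. For a count over one table, that influence is at most 1. For a count over a join it depends on the data, and determining it can cost much more than answering the query. Residual sensitivity (RS) [2, 3] bounds it through the largest groups of certain sub-joins, called residual queries.

Zhang, Liu and Yin [1] proposed estimating these groups by sampling. Suppose a residual query has $J$ results, in groups of sizes $\mu_1,\dots,\mu_g$, and let $T=\max_i\mu_i$. Their main theorem [1, Theorem 4] gives an upper bound on $T$, with probability $1-\eta$ and error parameter $\tau_0$, from

$$
O\Big(J_{up}^2\sum_{i=1}^g\frac{\log(g/\eta)+\log\log(1/\alpha_i)}{\alpha_i^2}\Big),\qquad \alpha_i=\max\Big\{\frac{T-\mu_i}{4},\tau_0\Big\} \tag{1}
$$

samples, where $J_{up}$ is an upper estimate of $J$. The following example shows the cost of this approach and of its alternatives.

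**Example 1.** Removing one relation from a 5-cycle leaves
$$R_1(X_1,Y_1)\Join R_2(Y_1,Y_2)\Join R_3(Y_2,Y_3)\Join R_4(Y_3,X_2),$$
grouped by $(X_1,X_2)$. Take a database with two parts on disjoint values, each containing all combinations of its values. In the first part, $X_1,Y_2,X_2$ have $N$ values and $Y_1,Y_3$ have one. This gives $N^2$ groups of size $N$. In the second, $Y_1,Y_3$ have $N^{3/4}$ values and the other attributes have one. This gives one group of size $T=N^{3/2}$.

Exact evaluation lists $N^2$ groups. With $\tau_0=T/10$, bound (1) is at least $N^5$. Uniform sampling needs about $J/T\approx N^{3/2}$ samples to meet the largest group once.

Let $d(x_1)$ and $d(x_2)$ be frequencies in $R_1$ and $R_4$. The group $(x_1,x_2)$ has size at most $\sqrt{d(x_1)|R_2||R_3|d(x_2)}$, so it can reach $N^{3/2}$ only if $d(x_1)d(x_2)=\Omega(N)$. In *any* database of size $O(N)$, only $O(N)$ pairs pass this test.

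Our algorithm finds such a test for every query and builds it into the random walks, so that groups failing it are never visited. It also splits the query into blocks and samples them one at a time, so that their costs add rather than multiply. Our contributions are as follows.

- For every acyclic residual query, we compute $\hat T\in[T,(1+\gamma)T]$ from $O(\gamma^{-2}H\log(H/\eta))$ samples (Theorem 1). For a query with one block, $H$ is, up to constants, the worst-case number of groups that can be as large as $T$. Theorem 2 covers cyclic queries.
- We estimate RS with one threshold shared by all residual queries (Theorem 3). Noise calibrated to the estimate satisfies pure $\epsilon$-differential privacy (Theorem 4). No privacy proof for the random estimate is given in [1].
- We prove a matching lower bound for black-box sampling algorithms (Theorem 5). We also show that any private mechanism with error $O(RS)$ yields an estimator of RS (Theorem 6).

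Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Works

Nissim et al. [4] showed how to calibrate noise to a smooth upper bound on local sensitivity. Dong and Yi [2, 3] introduced RS as such a bound and proved its neighborhood optimality. Truncation mechanisms such as R2T [5] and the sampling-based DP-S4S [6] aim at a different accuracy guarantee. Nguyen et al. [7] showed that approximate sensitivities can be used privately, and applied this to subgraph counts.

The method of [1] runs Wander-Join [8] on each group and eliminates small groups, as in best-arm identification. The logarithmic factors in that problem were recently settled [9, 10], but such methods still sample every group. Hu [17] evaluates acyclic group-by queries exactly in time $O(Ng^{1-1/w}+g)$, for a width parameter $w$. This is also at least $g$.

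Acyclic joins can be sampled uniformly after near-linear preprocessing [11]. General joins can be sampled at cost $\tilde O(\mathrm{AGM}/J)$ per result [12, 13, 14], where AGM is the worst-case join size [24]. The usual heavy-hitter argument then estimates $T$ from $\tilde O(J/T)$ uniform samples, an idea that goes back to Cohen and Lewis [15] for matrix products. This is the best general sampling bound we know of. For two binary relations, diamond sampling [16] needs only $\tilde O(N^2/T^2)$ samples, so that case of our bound is known.

The closest precursor of $H$ is the space bound of Deep and Koutris [18] for compressed query results, which uses the *slack* of an edge cover. Our parameter $p$ is this slack, and Lemma 3 uses their idea. Their construction time does not benefit from the slack, whereas our running time does. Our blocks correspond to the components used by Durand and Mengel [19], and our stopping rule adapts that of Dagum et al. [20].

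The near-quadratic time lower bound for two relations in [21] assumes the Strong Exponential Time Hypothesis. A refutation of the weaker Exponential Time Hypothesis has been reported (see [22]), and we use no complexity assumption.

## 3. Preliminaries

Fix a natural join $q=R_1\Join\dots\Join R_n$ of distinct relations. Relation $R_i$ is a set of $N_i$ tuples over the attributes $A_i$, and $N=2+\sum_iN_i$. We write $z[A]$ for the projection of a tuple $z$. Constants may depend on $q$ and the privacy parameters. The notation $\tilde O$ hides powers of $\log(N/(\gamma\eta))$, and $\log$ has base 2. Throughout, $0<\gamma\le1$ and $0<\eta\le1/2$.

### 3.1. Differential Privacy

A nonempty set $P\subseteq[n]$ indexes the private relations. Two databases are *neighbors* if they differ by inserting or deleting one tuple of a private relation. We assume that the public relations have a nonempty join, since otherwise the answer is always 0.

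**Definition 1.** A mechanism $\mathcal M$ is *$\epsilon$-differentially private* ($\epsilon$-DP) if $\Pr[\mathcal M(I)\in S]\le e^\epsilon\Pr[\mathcal M(I')\in S]$ for all neighbors $I,I'$ and all measurable $S$.

### 3.2. Sensitivity

For $E\subseteq[n]$, the *residual query* is $q_E=\Join_{i\in E}R_i$. Table 1 gives its notation.

*Table 1. Notation for a residual query.*

| Notation | Meaning |
|---|---|
| $X$ | Boundary attributes: those of $q_E$ that also occur outside $E$ |
| $Y$ | Inner attributes: the other attributes of $q_E$ |
| $\mu(x)$ | Size of group $x$: the number of results that equal $x$ on $X$ |
| $T=T_E$ | $\max_x\mu(x)$, with $T_\emptyset=1$ |
| $J$, $g$ | Number of results and number of nonempty groups |

**Definition 2 (Residual Sensitivity [2, 3]).** Let $\beta>0$ and $\mathcal E=\{[n]\setminus F:\emptyset\ne F\subseteq P\}$. For a nonnegative vector $t=(t_E)_{E\in\mathcal E}$, put
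$$
\Phi(t)=\max_{k\in\mathbb Z_{\ge0}^P}\ \max_{i\in P}\ e^{-\beta\sum_jk_j}\sum_{F\subseteq P\setminus\{i\}}t_{[n]\setminus(F\cup\{i\})}\prod_{j\in F}k_j .
$$
Then $RS(I)=\Phi\big((T_E(I))_{E\in\mathcal E}\big)$.

Dong and Yi proved that all neighbors satisfy
$$
\big||q(I)|-|q(I')|\big|\le RS(I)\le e^\beta RS(I'). \tag{2}
$$

As a maximum of nonnegative linear forms, $\Phi$ is monotone, homogeneous and subadditive. It can be evaluated in constant time, because lowering any $k_j>1/(1-e^{-\beta})$ by one does not decrease the expression. With $\Phi_1=\Phi(1,\dots,1)\ge1$, we have
$$
e^{-\beta n}\max_{E\in\mathcal E}T_E\le RS\le\Phi_1\max_{E\in\mathcal E}T_E. \tag{3}
$$
The left inequality follows by taking $k\in\{0,1\}^P$.

### 3.3. Join Size Bounds and Sampling

Weights $u_i\ge0$ *cover* an attribute set $Z$ if $\sum_{i:a\in A_i}u_i\ge1$ for every $a\in Z$.

**Lemma 1 (Friedgut's Inequality [23]).** Let $u$ cover $Z$, and let $f_i\ge0$ be a finitely supported function on tuples over $A_i\cap Z$. Then
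$$
\sum_z\prod_i f_i(z[A_i\cap Z])^{u_i}\le\prod_i\Big(\sum_v f_i(v)\Big)^{u_i},
$$
where $z$ ranges over the tuples over $Z$ at which all $f_i$ are positive.

For indicator functions this is the AGM bound [24]. A worst-case optimal join algorithm [25] lists a join in time near-linear in that bound plus the input size.

A query is *acyclic* if it has a join tree, that is, a tree on its relations in which those containing any given attribute are connected.

**Lemma 2 (Weighted Walks, after [11]).** Give the tuples of an acyclic join nonnegative integer weights of $O(\log N)$ bits, and give each result the product of its tuples' weights. Root a join tree. In time $\tilde O(N)$ we can compute, for each root tuple, the total weight of the results containing it. We can then draw such a result, in proportion to its weight, in time $O(\log N)$.

*Proof.* Going up the tree, multiply each tuple's weight by the total updated weight of its matching tuples in each child. A walk goes down the tree and picks a matching tuple in each child in proportion to its updated weight, by binary search on prefix sums. The probabilities telescope. ∎

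One *sample* is one such walk.

## 4. Sensitivity Estimation for Join Queries

### 4.1. Sampling-based Sensitivity Estimation

#### 4.1.1. Estimation for one residual query

Fix a residual query $q_E$ with nonempty relations. Indices $i$ now range over $E$.

**Definition 3 (Blocks).** Link two relations if they share an inner attribute. The connected components are the *blocks*. A block is *proper* if it has at least two relations. For a block $B$, let $X_B\subseteq X$ and $Y_B\subseteq Y$ be its attributes. Let $\mu_B(z)$ count the results of $\Join_{i\in B}R_i$ that equal $z$ on $X_B$.

The sets $Y_B$ are disjoint, so
$$
\mu(x)=\prod_B\mu_B(x[X_B]). \tag{4}
$$

**Definition 4 (Heavy-Group Bound).** For $h:X\cup Y\to\mathbb R_{\ge0}$, write $h(A)=\sum_{a\in A}h(a)$. Call $h$ *feasible* if $h(A_i)\le\log N_i$ for all $i$. Let $U$ be the maximum of $2^{h(Y)}$ over feasible $h$. For $Z\subseteq X$ and $1\le\theta\le U$, define
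$$
H_Z(\theta)=\max\{2^{h(Z)}:h\text{ feasible},\ h(Y)\ge\log\theta\},\qquad H(\theta)=\max_{B\text{ proper}}H_{X_B}(\theta).
$$
If there is no proper block, put $H(\theta)=1$.

The AGM bound gives $T\le U$. By linear programming duality,
$$
H_Z(\theta)=\min_{u,p}\ \theta^{-p}\prod_iN_i^{u_i}, \tag{5}
$$
where $u\ge0$ covers $Z$, $p\ge0$, and $\sum_{i:a\in A_i}u_i\ge p$ for every $a\in Y$. This polyhedron depends only on the query, so an optimal vertex has $u_i,p=O(1)$. Hence $H_Z$ is nonincreasing in $\theta$, and
$$
H_Z(\theta')\le(\theta/\theta')^{O(1)}H_Z(\theta)\qquad(1\le\theta'\le\theta\le U). \tag{6}
$$

Fix an optimal vertex $(u,p)$ for $Z$ and $\theta$. For a tuple $z$ over $Z$, let $d_i(z)$ count the tuples of $R_i$ that agree with $z$ on $A_i\cap Z$. If all $d_i(z)\ge1$, the *levels* of $z$ are $\ell_i(z)=\lceil\log d_i(z)\rceil$. Such a tuple is a *candidate* if
$$
\sum_iu_i\ell_i(z)\ge p\log\theta. \tag{7}
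$$

Now let $q_E$ be acyclic, with a rooted join tree. Delete each tree edge whose ends share no inner attribute. The pieces are exactly the blocks, because an attribute shared by two relations occurs along the whole path between them. The blocks therefore form a rooted tree. Let $S_B\subseteq X_B$ be the set of attributes shared by the top relation of $B$ and its parent relation. For the root block, $S_B=\emptyset$.

Our method consists of three procedures. The first estimates the largest probability in a distribution. The second handles one threshold, and the third searches for the threshold.

> **Algorithm 1: Mode$(G,\gamma,\eta)$**, for a distribution on at most $G$ items
> 1. Set $\zeta=\gamma/3$ and $r=\lceil4\zeta^{-2}\ln(2G/\eta)\rceil$.
> 2. Draw independent samples until some item has occurred $r$ times. Let $t$ be the number of draws.
> 3. Return $\hat\pi=(1+\zeta)r/t$.

> **Algorithm 2: Pruned-RQE$(\theta,\gamma,\eta)$**
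> 1. Set $G=\sum_{B\text{ proper}}2^{\sum_iu_i}H_{X_B}(\theta)$, where $(u,p)$ is the vertex chosen for $X_B$.
> 2. For each block $B$, from the leaves to the root:
>    - Define implicitly $w_B(z)=\mu_B(z)\prod_{B'}\hat M_{B'}(z[S_{B'}])$, where $B'$ ranges over the children of $B$. If $B$ is proper and $z$ is not a candidate, define $w_B(z)=0$ instead.
>    - If $B$ is a single relation, compute $\hat M_B(s)=\max_{z[S_B]=s}w_B(z)$ for all $s$ directly.
>    - Otherwise, compute the totals $W_B(s)=\sum_{z[S_B]=s}w_B(z)$. For each $s$ with $W_B(s)>0$, run Mode$(G,\gamma/(2n),\eta/G)$ on the distribution $w_B(z)/W_B(s)$ over $\{z:z[S_B]=s\}$, and set $\hat M_B(s)=\lfloor W_B(s)\hat\pi\rfloor$. All other entries of $\hat M_B$ are 0.
> 3. Return the single entry of $\hat M_{\rm root}$.

> **Algorithm 3: Fast-RQE$(\gamma,\eta)$**
> 1. Compute $J$ by Lemma 2. If $J=0$, return 0.
> 2. For each integer $k\ge0$, let $\theta_k$ be the smallest power of two in $[1,U]$ with $\lceil\log H(\theta_k)\rceil=k$, if one exists.
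> 3. Run the following two branches, alternating their samples, and return the first answer.
>    - (a) For increasing $k$ with $\theta_k$ defined, compute $\hat T=$ Pruned-RQE$(\theta_k,\gamma,\eta2^{-k-2})$. Answer $\hat T$ once $\hat T\ge\theta_k$ or $\theta_k=1$.
>    - (b) Run Mode$(g,\gamma,\eta/2)$ on the group of a uniform result of $q_E$, and answer $J\hat\pi$.

Branch (b) is the standard uniform-sampling method, included so that we are never worse than it. The number $g$ is known in [1]. Here it may be replaced by any known upper bound, such as $J$.

The analysis has two steps. We first show that the candidates are few and include every large group. We then show that their maximum is estimated accurately.

**First step.**

**Lemma 3.** If $\mu(x)\ge\theta$, then $x[Z]$ is a candidate. There are at most $2^{\sum_iu_i}H_Z(\theta)$ candidates.

*Proof.* Suppose $\mu(x)\ge\theta\ge1$ and put $z=x[Z]$. Then all $d_i(z)\ge1$. If $p=0$, condition (7) is trivial. If $p>0$, then $u/p$ covers $Y$. At most $d_i(z)$ tuples of $R_i$ agree with $x$. Applying Lemma 1 on $Y$ to the indicators of these tuples gives
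$$\theta\le\mu(x)\le\prod_id_i(z)^{u_i/p},$$
which implies (7).

Since $2^{\ell_i(z)}\le2d_i(z)$, each candidate satisfies $\prod_id_i(z)^{u_i}\ge2^{-\sum_iu_i}\theta^p$. Lemma 1 on $Z$, with $f_i=d_i$, bounds the sum of these products by $\prod_iN_i^{u_i}$. The count follows from (5). ∎

**Second step.**

**Lemma 4.** Let $\pi$ be the largest probability of an item. Mode always makes at most $r$ times as many draws as there are items in the support. With probability at least $1-\eta$, we have $\pi\le\hat\pi\le(1+\gamma)\pi$ and $t\le2r/\pi$.

*Proof.* The first claim is the pigeonhole principle.

In the first $\lfloor(1-\zeta)r/\pi\rfloor$ draws, each item's count has mean at most $(1-\zeta)r$. By the Chernoff bound, it reaches $r$ with probability at most $e^{-\zeta^2r/2}$.

In the first $\lfloor(1+\zeta)r/\pi\rfloor$ draws, the count of the most likely item has mean between $(1+\zeta)r-1$ and $2r$. It is at most $r-1$ with probability at most $e^{-(\zeta r)^2/(4r)}$.

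Thus, except with probability $(G+1)e^{-\zeta^2r/4}\le\eta$, we have $1-\zeta\le t\pi/r\le1+\zeta$. Finally, $(1+\zeta)/(1-\zeta)\le1+\gamma$. ∎

**Lemma 5.** Let $q_E$ be acyclic and $1\le\theta\le U$. Pruned-RQE always draws $O(\gamma^{-2}H(\theta)\log(H(\theta)/\eta))$ samples. It takes time $\tilde O(N)$, plus $\tilde O(1)$ per sample. With probability at least $1-\eta$, its output satisfies
$$
\hat T\le(1+\gamma)T,\qquad\text{and}\qquad \hat T\ge T\ \text{ if }\ T\ge\theta. \tag{8}
$$

*Proof.* *Accuracy.* Let $T^\theta$ be the largest $\mu(x)$ such that $x[X_B]$ is a candidate for every proper block, or 0 if there is no such $x$. Then $T^\theta\le T$. By Lemma 3, equality holds if $T\ge\theta$.

Let $M_B$ be the tables obtained by taking the exact maximum of $w_B$ at every block. The relations in the subtree of $B$ share only the attributes $S_B$ with the remaining relations. Hence, once $x[X_B]$ is fixed, the factors of (4) belonging to different child subtrees can be maximized independently. By induction on the tree, $M_{\rm root}=T^\theta$.

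The distributions used at a proper block have disjoint supports consisting of candidates. By Lemma 3, the support sizes over all calls to Mode sum to at most $G$. There are therefore at most $G$ calls. Each uses fresh randomness, so all succeed with probability at least $1-\eta$. In that case,
$$
\max_{z[S_B]=s}w_B(z)\le\hat M_B(s)\le\Big(1+\frac\gamma{2n}\Big)\max_{z[S_B]=s}w_B(z).
$$
Rounding down preserves the left inequality because $w_B$ is integral. If the subtree of $B$ has $b$ blocks, induction gives $M_B\le\hat M_B\le(1+\gamma/(2n))^bM_B$. Since $(1+\gamma/(2n))^n\le1+\gamma$, we obtain (8).

*Samples.* By Lemma 4, the total number of draws is at most $rG$. Here $G=O(H(\theta))$ and $r=O(\gamma^{-2}\log(G/\eta))$.

*Time.* Single relations are handled by sorting. For a proper block $B$, we must sample from $w_B$ without listing its groups.

For $i\in E$, let $i'$ be the relation of $B$ nearest to $i$ in the join tree. Every path from $i$ into $B$ passes through $i'$, so $A_i\cap X_B\subseteq A_{i'}$. Thus $d_i(z)$ is determined by the tuple that a result uses in $R_{i'}$. Label that tuple with the level $\ell_i$, or discard it if $d_i=0$.

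There are $O(\log^nN)$ level vectors. For each vector satisfying (7), keep only the tuples of $B$ whose labels match it. The joins of these sub-instances partition the results of $B$ whose group is a candidate.

For each child $B'$, the set $S_{B'}$ lies in one relation of $B$. So $\hat M_{B'}$ can be attached to that relation as a tuple weight. These weights have $O(\log N)$ bits, because $\hat\pi\le2$.

Apply Lemma 2 to every sub-instance, rooted at the top relation of $B$. That relation contains $S_B$. Summing the totals of all pairs (sub-instance, top tuple) with value $s$ gives $W_B(s)$. To sample for $s$, choose one of these pairs in proportion to its total and complete the walk. The resulting group is $z$ with probability exactly $w_B(z)/W_B(s)$. ∎

**Theorem 1 (Sample Complexity).** Let $q_E$ be acyclic with $T\ge1$, and put $H=H(T)$. With probability at least $1-\eta$, Fast-RQE outputs $\hat T$ with
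$$
T\le\hat T\le(1+\gamma)T, \tag{9}
$$
draws
$$
m=O\Big(\frac1{\gamma^2}\min\Big\{H\log\frac H\eta,\ \ \frac JT\log\frac g\eta\Big\}\Big) \tag{10}
$$
samples, and runs in time $\tilde O(N+m)$. It needs no prior knowledge of $T$.

*Proof.* With probability at least $1-\eta/2$, every round of branch (a) satisfies (8). Its answer is then at most $(1+\gamma)T$. If $T\ge\theta_k$, the answer is at least $T$ by (8). If $T<\theta_k$, then $\theta_k>1$, so the stopping rule gives $\hat T\ge\theta_k>T$.

Let $\theta^*=2^{\lfloor\log T\rfloor}$ and $k^*=\lceil\log H(\theta^*)\rceil$. Then $\theta_{k^*}\le\theta^*\le T$, so the branch stops by round $k^*$. By (6), $2^{k^*}=O(H)$. Lemma 5 bounds its samples by
$$
\sum_{k\le k^*}O\big(\gamma^{-2}2^k(k+\log(1/\eta))\big)=O\big(\gamma^{-2}H\log(H/\eta)\big).
$$

In branch (b), the largest probability is $T/J$. By Lemma 4, with probability at least $1-\eta/2$ this branch satisfies (9) within $O(\gamma^{-2}(J/T)\log(g/\eta))$ samples.

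Alternating the branches gives the minimum of the two bounds. There are $O(\log N)$ rounds, so all preprocessing takes time $\tilde O(N)$. ∎

To compare with [1], set $\tau_0=\gamma T$. Every $\alpha_i$ is at most $T$, and the largest group has $\alpha_i=\gamma T$. Even without its iterated logarithm, the expression in (1) is therefore
$$\Omega\big((J/T)^2(g+\gamma^{-2})\log(g/\eta)\big).$$
So (10) is smaller by a factor $\Omega\big((J/T)(1+\gamma^2g)\big)$ on every acyclic instance. The price is near-linear preprocessing.

The term involving $H$ is the new part of (10), and Table 2 shows its effect. The star is $\Join_{i\le k}R_i(X_i,Y_1)$ with $k\ge2$, and the chain has binary relations and is grouped by its two ends.

*Table 2. Worst-case values of the bounds for relations of size $O(N)$ and constant $\gamma$, omitting logarithms and preprocessing.*

| Residual query | Bound (1) | Listing all groups | Uniform sampling | Theorem 1 |
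|---|---|---|---|---|
| Star with $k$ relations, $1\le T\le N$ | $\ge N^{3k}/T^2$ | $N^k$ | $N^k/T$ | $(N/T)^k$ |
| Chain with $2k$ relations, $N^{k-1}\le T\le N^k$ | $\ge N^{2k+4}/T^2$ | $N^2$ | $N^{k+1}/T$ | $(N^k/T)^2$ |

The last column follows from (5) with all $u_i=1$, taking $p=k$ for the star and $p=2$ for the chain. The other columns are attained by two-part databases as in Example 1. Our time is near-linear once $T\ge N^{1-1/k}$ for the star, and once $T\ge N^{k-1/2}$ for the chain.

#### 4.1.2. Estimation for cyclic residual queries

Let $\mathrm{fhw}$ be the fractional hypertree width of $q_E$. Let $H^+(\theta)$ be the minimum in (5) for $Z=X$ under the extra constraint $p\ge1$. It is also attained at a vertex, so it satisfies (6).

**Theorem 2.** Let $q_E$ be any residual query with $T\ge1$.

(a) The guarantees of Theorem 1 can be met with $H=H_X(T)$ and running time $\tilde O(N^{\rm fhw}+m)$.

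(b) With probability at least $1-\eta$, an estimate satisfying (9) can be computed in time $\tilde O(N+\gamma^{-2}H^+(T))$.

Taking $p=1$ in (b) recovers the bound $\mathrm{AGM}/T$ implied by [12, 13, 14]. Larger values of $p$ can improve it.

*Proof.* (a) Materialize the bags of an optimal tree decomposition in time $\tilde O(N^{\rm fhw})$. This gives an acyclic query with the same results. Treat its whole tree as one proper block, with $Z=X$ and with candidates defined from the original relations. Each $A_i$ lies in a bag, so each level can be read from one tuple. The proofs of Lemma 5 and Theorem 1 now apply.

(b) Fix $\theta$ and an optimal vertex $(u,p)$ for $H^+(\theta)$, and define candidates by (7). The first claim of Lemma 3 uses only feasibility of $(u,p)$, so it still holds.

Consider a level vector satisfying (7), and put $\Lambda=2^{\sum_iu_i\ell_i/p}\ge\theta$. The projection of $R_i$ on $A_i\cap X$ has at most $2N_i2^{-\ell_i}$ tuples of level $\ell_i$. A worst-case optimal join of these projections lists the candidates with this level vector. Its size bound is $O(\Lambda^{-p}\prod_iN_i^{u_i})$.

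For each such candidate $x$, we use the bitwise walk of [14]. Encode inner values by $O(\log N)$ bits and fix these bits one at a time. For a prefix $v$, let $d_i(x,v)$ count the consistent tuples of $R_i$. One trie per relation supplies these counts. Put $\psi(v)=\prod_id_i(x,v)^{u_i/p}$, with $\psi(v)=0$ if any count is 0. Lemma 1, applied to the next bit, gives $\psi(v0)+\psi(v1)\le\psi(v)$.

The walk moves from $v$ to $vb$ with probability $\psi(vb)/\psi(v)$, and fails with the remaining probability. A complete assignment has $\psi=1$ if it is a result and $\psi=0$ otherwise. So the walk succeeds with probability $\mu(x)/\psi(\emptyset)$, where $\psi(\emptyset)\le\Lambda$ is known.

Let $\zeta=\gamma/3$. By the Chernoff bound, $O(\gamma^{-2}(\Lambda/\theta)\log(N/\eta))$ walks estimate $\mu(x)$ within $\zeta\max\{\mu(x),\theta\}$. With a suitable constant, this holds for all candidates and all $O(\log N)$ thresholds below with probability at least $1-\eta$. Since $p\ge1$ and $\Lambda\ge\theta$, we have $\Lambda^{-p}\cdot\Lambda/\theta\le\theta^{-p}$. One threshold therefore takes time $\tilde O(N+\gamma^{-2}H^+(\theta))$.

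Try the powers of two in $[1,U]$ in decreasing order. Let $M$ be the largest estimate in a round, or 0 if there is none. Stop when $M\ge2\theta$ or $\theta=1$. Either condition implies $T\ge\theta$. Whenever $T\ge\theta$, the largest group is a candidate and $|M-T|\le\zeta T$. Hence $M/(1-\zeta)$ satisfies (9). The search stops once $\theta\le T/3$, so every threshold used is at least $T/6$. The time bound follows from (6). ∎

#### 4.1.3. Estimation for all residual queries

We could estimate RS by applying Theorem 1 or 2 to each $E\in\mathcal E$. However, the residual queries with small $T_E$ are the expensive ones, and they contribute little to RS. A shared threshold avoids this cost.

Write $H^E$ and $U_E$ for the quantities of Definition 4. Put $H^E(\theta)=0$ if $\theta>U_E$, if $E=\emptyset$, or if some relation in $E$ is empty. Let $H^q(\theta)=\max_{E\in\mathcal E}H^E(\max\{1,\theta\})$.

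**Theorem 3.** Suppose $q_E$ is acyclic for every $E\in\mathcal E$, as is the case for chains, trees and simple cycles of binary relations. With probability at least $1-\eta$, we can compute $\hat S\in[RS,(1+\gamma)RS]$ in time
$$
\tilde O\Big(N+\gamma^{-2}H^q\Big(\frac{\gamma\,RS}{8\Phi_1}\Big)\Big).
$$

*Proof.* Put $\zeta=\gamma/3$. Start with the least power of two $\theta\ge N^n$, and halve it after each round. In each round set $\hat T_\emptyset=1$. For the other $E$, set $\hat T_E=0$ if $H^E(\theta)=0$, and otherwise run Pruned-RQE with accuracy $\zeta$. Divide $\eta$ equally among the $O(\log N)$ possible calls.

If all calls succeed, (8) and integrality give $\hat T_E\le(1+\zeta)T_E$ and $T_E\le\hat T_E+\theta-1$. Therefore
$$
\Phi(\hat T)\le(1+\zeta)RS,\qquad RS\le\Phi(\hat T)+(\theta-1)\Phi_1 .
$$

Stop when $(\theta-1)\Phi_1\le\zeta\Phi(\hat T)$, which happens at $\theta=1$ at the latest. Return $\hat S=(1+\zeta)\Phi(\hat T)$. Then $RS\le\hat S\le(1+\zeta)^2RS\le(1+\gamma)RS$.

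If a round does not stop, then $RS\le(1+1/\zeta)\theta\Phi_1\le4\theta\Phi_1/\gamma$. The next threshold is thus at least $\gamma RS/(8\Phi_1)$. By (3), so is the first threshold. Lemma 5 now gives the time bound. ∎

### 4.2. Privacy with an Estimated Sensitivity

The mechanism of [3] takes $\beta=\epsilon/10$ and releases $|q(I)|+RS(I)\,\xi/\beta$. Here $\xi$ has density $\phi(y)\propto1/(1+y^4)$, with mean 0 and variance 1. The root-mean-square error is $RS(I)/\beta$.

We replace RS by an estimate, following the approach of [1, 7]. The estimate can fail, but the polynomial tails of $\phi$ absorb the failure. Let $L=e^{\beta n}\Phi_1N^n$. Compute $\hat S$ so that $\hat S\in[RS,(1+\gamma)RS]$ except with probability $\eta=\gamma/(2L^3)$. Then clip $\hat S$ to $[e^{-\beta n},\Phi_1N^n]$. By (3) and our assumption on the public relations, this interval contains $RS$. Only the noisy answer is released.

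**Theorem 4.** Let $\beta=\epsilon/10$ and $\gamma\le\min\{1,\beta/2\}$. The release $|q(I)|+\hat S\xi/\beta$ is $\epsilon$-DP and unbiased. Its root-mean-square error is at most $(1+2\gamma)RS(I)/\beta$.

*Proof.* Let $f_{a,s}(y)=(\beta/s)\phi(\beta(y-a)/s)$. Differentiation gives
$$
\Big|\frac{\partial\ln f_{a,s}}{\partial a}\Big|\le\frac{3\beta}s,\qquad\Big|\frac{\partial\ln f_{a,s}}{\partial\ln s}\Big|\le3 .
$$
Write $f_I=f_{|q(I)|,RS(I)}$. By (2), neighbors satisfy $f_I\le e^{6\beta}f_{I'}$ pointwise.

The actual output density is $\bar f_I=\mathbb E f_{|q(I)|,\hat S}$. We always have $\hat S/RS\in[1/L,L]$. Hence
$$
e^{-4\gamma}\le(1-\eta)e^{-3\gamma}\le\frac{\bar f_I}{f_I}\le e^{3\gamma}+\eta L^3\le e^{4\gamma}.
$$
This holds for each database separately, so the dependence of $L$ and $\eta$ on $N$ causes no difficulty. It follows that $\bar f_I\le e^{6\beta+8\gamma}\bar f_{I'}\le e^\epsilon\bar f_{I'}$.

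The noise has mean zero because $\xi$ is independent of $\hat S$. Finally,
$$\mathbb E\hat S^2\le\big((1+\gamma)^2+\eta L^2\big)RS^2\le(1+2\gamma)^2RS^2 .\qquad∎$$

Since $\log(1/\eta)=O(\log(N/\gamma))$, the time bounds of Section 4.1 are unchanged.

## 5. Lower Bounds

### 5.1. Sample Complexity

An algorithm that reads the data and has unlimited time needs no samples. A sample lower bound therefore needs an access model.

**Definition 5.** A *black-box algorithm* is given $d_i(z)$ for every relation $R_i$ and every tuple $z$ over $A_i\cap X$. Its computation is unrestricted. Its only other access to the data is through adaptive calls. Each call names a union of blocks and arbitrary nonnegative weights $w$ on the groups of their join. Let $\mu'$ denote the group sizes of that join, and let $W=\sum_zw(z)\mu'(z)$.

- **Sample** returns a group $z$ with probability $w(z)\mu'(z)/W$, or nothing if $W=0$.
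- **Count** returns an arbitrary number in $[W/(1+\lambda),(1+\lambda)W]$, where $\lambda>0$ is a fixed tolerance.

**Theorem 5.** Let $q_E$ be any residual query with a proper block, and let $c=3\cdot2^{\max_i|A_i|}$. Fix numbers $N_i\ge1$, a threshold $1\le\theta\le U$, and $\eta\le1/8$. Suppose that on every database with $|R_i|\le cN_i$ and $T\ge\theta$, with probability at least $1-\eta$, a black-box algorithm satisfies (9) using at most $m$ samples and at most $\lambda H(\theta)/16$ Count calls. Then
$$m=\Omega\big(H(\theta)\log(1/\eta)\big).$$
If one block contains all inner attributes and $\theta\ge1/\gamma$, then $m=\Omega\big(\gamma^{-2}H(\theta)\log(1/\eta)\big)$.

*Proof.* *The databases.* Choose a proper block $B$ and a function $h$ attaining $H(\theta)$. Give each attribute $a\in X_B\cup Y$ a domain of $n_a=2^{\lceil h(a)\rceil}$ values, and give each other attribute one value. Let every relation be the full product of its domains. There are $g\ge H(\theta)$ groups, each of size $D=\prod_{a\in Y}n_a\ge\theta$.

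Choose positive integers $n'_a$ for $a\in Y_B$, and put $\sigma=\prod_{a\in Y_B}n'_a/n_a$. For the first claim, double one $n_a$ and keep the others, so that $\sigma=2$. For the second, make $\sigma$ the power of two in $(\gamma,2\gamma]$. If this is at most 1, it can be reached by repeatedly halving domains, because $\sigma>1/D$. In both cases $\gamma<\sigma\le2$.

Introduce a color for each $i\in B$ and one further color $*$. For each color, give each $a\in Y_B$ a fresh set of $n'_a$ values. For every $i\in B$ and every boundary tuple $z$ of $R_i$, add to $R_i$ all extensions of $z$ by inner values of color $i$. Call this database $I_0$. For a group $x$, define $I_x$ in the same way, but use color $*$ in $R_i$ when $z=x[A_i\cap X]$.

All these databases satisfy $|R_i|\le cN_i$ and have the same statistics $d_i$. Since $B$ is connected through inner attributes, any result that uses a fresh value uses a single color throughout $B$. Color $i$ occurs in only one relation, and $B$ is proper, so it yields no result. Color $*$ yields results only in $I_x$, and only in group $x$.

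Thus all groups of $I_0$ have size $D$. In $I_x$, group $x$ has size $(1+\sigma)D$ and the others have size $D$.

*Hiding the large group.* Calls that do not include $B$, or have $W=0$, behave identically on all these databases. For any other call, let $\pi$ be its weights normalized over the $g$ groups. Its total $W$ on $I_x$ is $1+\sigma\pi(x)$ times its total on $I_0$.

Say that a Count call *exposes* $x$ if $\sigma\pi(x)>\lambda$. A call exposes at most $2/\lambda$ groups. If it does not expose $x$, its exact answer on $I_0$ is a legal answer on $I_x$.

Halt the algorithm if it tries to exceed either budget, and run it on $I_0$ with exact counts. It exposes at most $g/8$ groups. Also $\sum_x\sum_j\pi_j(x)\le m$, where $j$ ranges over the Sample calls for which $\pi$ is defined. By Markov's inequality, some $x$ satisfies both
$$
{\Pr}_0[x\text{ is exposed}]\le\frac14,\qquad\mathbb E_0\sum_j\pi_j(x)\le\frac{2m}g .
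$$

Let $\mathcal A$ be the event that the algorithm finishes without exposing $x$ and outputs at most $(1+\gamma)D$. Then $\Pr_0[\mathcal A]\ge1/2$.

Let $\Pr_x$ describe the run with samples from $I_x$ and counts from $I_0$. Until $x$ is exposed, this is a legal run on $I_x$. An output of at most $(1+\gamma)D$ is wrong there, so $\Pr_x[\mathcal A]\le\eta$.

*Change of measure.* We finish with the standard argument (see [26]). The Kullback–Leibler divergence of one sample under $I_0$ from the same sample under $I_x$ is
$$
\ln(1+\sigma\pi(x))-\pi(x)\ln(1+\sigma)\le\pi(x)\big(\sigma-\ln(1+\sigma)\big)\le\frac{\sigma^2\pi(x)}2 .
$$
The chain rule, and data processing applied to $\mathcal A$, give
$$
\frac{\sigma^2m}g\ge\mathrm{KL}({\Pr}_0\,\|\,{\Pr}_x)\ge\frac12\ln\frac1\eta-\ln2\ge\frac16\ln\frac1\eta .
$$
Both claims follow from $g\ge H(\theta)$. ∎

Fast-RQE can be run as a black-box algorithm. The candidates and the single-relation blocks are determined by the statistics $d_i$. Replacing each total by $1+\lambda$ times its Count answer adds an error factor of at most $(1+\lambda)^{2n}$, so $\lambda=\Theta(\gamma)$ suffices. A total $W_B(s)$ is needed only when $s$ is the projection of a candidate, so there are $O(H)$ Count calls in all. By (5), the factor $c$ in the relation sizes changes $H$ by only a constant.

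For constant $\gamma$ and $\eta$, the optimal number of black-box calls therefore lies between $\Omega(H)$ and $O(H\log 2H)$, for every acyclic query with a proper block and all relation sizes.

If the query is a single proper block, Fast-RQE makes only $O(\log 2H)$ Count calls. Once $H$ is large enough for these to fit the budget in Theorem 5, its worst-case sample count is optimal up to a constant factor for $\gamma\ge1/\theta$ and $\eta\le1/H$.

### 5.2. Necessity of Sensitivity Estimation

One might hope to reach the accuracy of RS by a cheaper mechanism that never estimates it. The next theorem shows that this cannot help by more than constant factors. Call $q$ *connected* if its relations are connected through shared attributes. We take attribute domains to be infinite.

**Theorem 6.** Let $q$ be connected and let $C\ge1$ be a constant. Suppose an $\epsilon$-DP mechanism satisfies $\mathbb E\big|\mathcal M(I)-|q(I)|\big|\le C\cdot RS(I)$ for all $I$. Then $O(1)$ runs of $\mathcal M$ on databases of size $O(N)$ give a constant-factor estimate of $RS(I)$ with probability at least $2/3$.

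*Proof.* Let $K=\lceil4Ce^{\beta n}\Phi_1\rceil$, and write $KI$ for the union of $K$ copies of $I$ on disjoint values. Since $q$ is connected, $|q(KI)|=K|q(I)|$. For $E\in\mathcal E$, each connected component of $q_E$ has a boundary attribute, so each of its groups lies within one copy. As $T_E$ is a product over these components, $RS(KI)=RS(I)$.

For $E\in\mathcal E$, obtain $I_E$ from $I$ by emptying the relations outside $E$. The join on $KI_E$ is empty and $RS(I_E)\le RS(I)$. Hence $\mathbb E|\mathcal M(KI_E)|\le C\cdot RS(I)$.

Now let $E$ maximize $T_E(I)$, and call the maximum $T^*$. Insert one tuple into each emptied relation of $I_E$, all agreeing with each other and with a largest group. The resulting database $I^+$ has $T^*$ join results. By (2) and (3), $RS(I^+)\le e^{\beta n}\Phi_1T^*$.

By Markov's inequality, $\mathcal M(KI^+)\ge KT^*/2\ge RS(I)$ with probability at least $1/2$. The databases $KI^+$ and $KI_E$ differ in at most $Kn$ private tuples. Therefore
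$$\Pr[\mathcal M(KI_E)\ge RS(I)]\ge\rho:=e^{-\epsilon Kn}/2 .$$

Run $\mathcal M(KI_E)$ independently $\lceil2/\rho\rceil$ times for every $E\in\mathcal E$, and return the largest absolute output. This is at least $RS(I)$ except with probability $e^{-2}<1/6$. Its expectation is at most $2^n\lceil2/\rho\rceil C\cdot RS(I)$, so it exceeds six times that bound with probability at most $1/6$. ∎

## 6. Conclusion

The cost of estimating the largest group of an acyclic residual query is governed by $H$, the number of groups in a block that could compete with it. The resulting algorithm improves bound (1) on every acyclic instance, and improves polynomially on uniform sampling for stars and even-length chains. It is worst-case optimal among black-box algorithms up to a logarithm, and its estimates can be used under pure differential privacy.

We have not proved a time lower bound for algorithms that inspect the data freely, and we do not claim that the running times for cyclic queries are optimal. The preprocessing hides a power of $\log N$ that grows with the query, and its practical cost remains to be measured.
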